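\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\EC}{\mathsf{EC}}
\newcommand{\MEC}{\mathcal{EC}^{\mathsf{lin}}_T(\theta,\e)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VEC}{\mathsf{vec}}

\title{A Short Proof of the Local Minimax Lower Bound\\ for Learning Linear-Quadratic Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

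\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Lee, Ziemann, Tsiamis, Sandberg and Matni on the excess cost of a linear-quadratic regulator learned offline. The original argument restricts to an event on which the learned gain is nearly optimal, and it needs perturbation bounds for both the Lyapunov and the Riccati equation. We replace these steps by the triangle inequality. The idea is to run the learner on two independent data sets and to weight Van Trees' inequality according to how well the two gains agree. We obtain the same bound with the same constant, under a weaker burn-in requirement and with no smallness condition on the parameter neighborhood. We also show that the horizon hypothesis of the original statement needs a correction, without which the statement is false. The theorem is proved with this correction, which is necessary up to a numerical constant.
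\end{abstract}

\section{Introduction}

The linear-quadratic regulator (LQR) is a standard benchmark for the data requirements of reinforcement learning. In the online problem, a learner controls the plant while identifying it and is judged by its regret. In the offline problem, it receives a batch of experiments, commits to one controller, and is judged by the excess cost of that controller. For the offline problem, \citet{lee2023} gave a finite-sample, instance-specific lower bound that covers every exploration policy within an energy budget.

The obstacle in proving such a bound is easy to describe. The excess cost is a weighted squared error in the gain, which suggests using Van Trees' inequality. But the weight is the state covariance under the \emph{learned} gain, whereas the bound should contain the covariance under the \emph{optimal} gain. Much of the original proof is spent showing that the two are close with constant probability. Here we show that this step can be avoided.

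\medskip\noindent\textbf{Notation:}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\norm{x}_P^2=x^\top Px$. The operator $\VEC$ stacks columns, $\otimes$ is the Kronecker product, and $\mathsf D$ is the Jacobian. A matrix is stable if its spectral radius is below one. For a random signal $Y=(Y_0,\dots,Y_{T-1})$ we use the norm given by $\av{Y}^2=\frac1T\sum_{t<T}\E\norm{Y_t}^2$. If the signal consists of $N$ trajectories, we also average over these.

\paragraph{Problem Formulation}
The setting is that of \citet{lee2023}. The plant is
\begin{equation}\label{eq:plant}
X_{t+1}=A(\theta)X_t+B(\theta)U_t+W_t,\qquad X_0=0,
\end{equation}
where $A(\cdot)$ and $B(\cdot)$ are known $C^1$ functions on $\R^{d_\Theta}$, and the $W_t$ are independent $\mathcal N(0,\Sigma_W)$ vectors with $\Sigma_W\succ0$. The cost matrices are $Q\succeq0$ and $R\succ0$. We put $\mu_W=\lambda_{\min}(\Sigma_W)$ and $\mu_R=\lambda_{\min}(R)$.

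The data $\calZ$ consist of $N$ trajectories $(X_{t,n},U_{t,n})_{t<T}$ of \eqref{eq:plant} with inputs $U_{t,n}=FX_{t,n}+\tilde U_{t,n}$. The exploratory input $\tilde U_{t,n}$ is any measurable function of the states observed so far and of a random seed. The seed is independent of the noise, and its law does not depend on the parameter. We include it in $\calZ$, which can only help the learner. Fix a nominal parameter $\theta$ and let $\calB=\calB(\theta,\e)$ be the closed ball of radius $\e$ around it.

\begin{assumption}\label{asm}
For every $\theta'\in\calB$, the matrix $A(\theta')+B(\theta')F$ is stable, $(A(\theta'),Q^{1/2})$ is detectable, and the energy budget $\av{\tilde U}^2\le\sigma_{\tilde u}^2$ holds under $\theta'$.
\end{assumption}

We omit the argument $\theta'$ when it is clear. Let $P$ be the stabilizing solution of the discrete algebraic Riccati equation, and set
\[
\Psi=B^\top PB+R,\qquad K=-\Psi^{-1}B^\top PA,\qquad A_{cl}=A+BK .
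\]
These are $C^1$ in $\theta'$ by the implicit function theorem, since $A_{cl}$ is stable. Let $X^\star$ be the state under the optimal input $U_t=KX_t$. Its stationary and time-averaged covariances are
\[
\Sigma_X=\sum_{t\ge0}A_{cl}^t\Sigma_W(A_{cl}^t)^\top,\qquad
\Sigma_T=\frac1T\sum_{t<T}\E X_t^\star X_t^{\star\top}.
\]

A learner $\pi$ is a measurable map $\calZ\mapsto\hat K(\calZ)$. It applies $U_t=\hat KX_t$ on a fresh rollout and pays
$\frac1T\E\big[\sum_{t<T}(\norm{X_t}_Q^2+\norm{U_t}_R^2)+\norm{X_T}_P^2\big]$.
The Riccati equation gives
\[
\norm x_Q^2+\norm u_R^2+\norm{Ax+Bu}_P^2=\norm x_P^2+\norm{u-Kx}_\Psi^2 .
\]
Summing along the rollout \citep[cf.][Lemma 11.2]{soderstrom2002}, a fixed gain $\hat K$ pays the optimal cost $\tr(P\Sigma_W)$ plus
\begin{equation}\label{eq:loss}
\ell(\hat K,\theta')=\av{\Psi^{1/2}(\hat K-K)X}^2 ,
\end{equation}
where $X$ is the state under $\hat K$. The excess cost and the local minimax excess cost are
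\[
\EC_T^\pi(\theta')=\E_{\theta'}\,\ell(\hat K(\calZ),\theta'),\qquad
\MEC=\inf_\pi\sup_{\theta'\in\calB}\EC_T^\pi(\theta').
\]

\subsection{Contributions}

Our contribution is a new proof of the following result, which is Theorem 2.2 and Corollary 2.1 of \citet{lee2023}. The formal statements are Theorem~\ref{thm:main} and Corollaries~\ref{cor:original} and~\ref{cor:asymptotic} below.

\begin{theorem}[Informal]
After a burn-in, $\MEC\ge G/(8NT\bar L)$. Here $G$ measures the sensitivity of the optimal gain to the parameter, and $\bar L$ bounds the information in one sample.
\end{theorem}

\begin{itemize}
\item \emph{The proof is simpler.} The original proof uses a good event, a Lyapunov perturbation lemma, a covariance comparison on that event, the Riccati perturbation theory of \citet{mania2019}, and an estimate of the probability of the event. None of these appears here. They are replaced by an inequality valid for every gain (Lemma~\ref{lem:gain}) and by the choice of one weight, \eqref{eq:weight}.
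\item \emph{The bound is the same.} We keep $G$, $\bar L$, the constant $8$, arbitrary $C^1$ parametrizations and adaptive exploration. The burn-in requirement is weaker, and the upper bound on $\e$ is dropped.
\item \emph{One hypothesis has to be corrected.} As printed, the first case of the original theorem fails for $T=1$, and the second can fail when the noise is small (Proposition~\ref{prop:horizon}). We prove the first case for all $T\ge2$. We prove the second under a scale-invariant horizon condition, which follows from the printed one whenever $\Sigma_W\succeq I/8$.
\end{itemize}

\subsection{Related Work}

\paragraph{Offline Lower Bounds}
The closest work is \citet{lee2023}, and we know of no other proof of its theorem. We retain its Bayesian relaxation, its use of Van Trees' inequality with a data-dependent factor, and its splitting of the state in the Fisher information bound. \citet{wagenmaker2021} give related bounds for experiment design. \citet{lee2026} treat partial observations through the Youla parametrization. Their leading term is sharper, but they assume a uniform closed-loop $\mathcal H_\infty$ bound on the learner's controllers and a Lipschitz, nonsingular Fisher information. \citet{he2026} bound the risk for quadratic losses whose weight does not depend on the decision, so the obstacle described above does not arise there.

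\paragraph{Online Lower Bounds and the LQR Cost}
The Van Trees approach of \citet{lee2023} comes from \citet{ziemann2022}. Viewing the learner's state as the optimal closed loop driven by the input error $U_t-KX_t$ is a familiar device in regret lower bounds; see for instance \citet{cassel2020}. We use it in Lemma~\ref{lem:gain}. A global estimate in a similar spirit, for the smallest eigenvalue of a continuous-time Gramian, is Lemma 5.2 of \citet{cui2023}.

\paragraph{Van Trees' Inequality}
The inequality and its proof by integration by parts are classical \citep{vantrees1968,gill1995}, and weighted versions go back to \citet{bobrovsky1987}. Extensions to $L_p$ losses are given by \citet{chen2024} and \citet{young2026}. An independent copy of the data, or ghost sample, is the symmetrization device of \citet{vapnik1971}. We have not seen it used before to construct the weight in Van Trees' inequality.

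\section{Excess Cost Lower Bound}\label{s:bound}

We first define the quantities in the bound, all of which are taken from \citet{lee2023}. Fix $V\in\R^{d_\Theta\times k}$ with orthonormal columns. Let $\lambda$ be a smooth probability density on $\R^k$, supported in $\{\norm\xi\le\e\}$, with finite information $J(\lambda)=\int\nabla\lambda\nabla\lambda^\top/\lambda$. Fix matrices $\Gamma\succ0$ and $\Psi_0\succ0$ with $\Psi_0\preceq\Psi(\theta')$ on $\calB$. The numerator of the bound is
\begin{equation}\label{eq:G}
G=\inf_{\theta_1,\theta_2\in\calB}\langle D(\theta_1),D(\theta_2)\rangle,
\qquad D(\theta')=(\Gamma\otimes\Psi_0)^{1/2}\,\mathsf D\VEC K(\theta')\,V .
\end{equation}
Write $A_v,B_v$ for the derivatives of $A,B$ at $\theta'$ in the direction $v$. The denominator contains $\bar L=\sup_{\theta'\in\calB}L(\theta')$, where
\begin{align*}
L(\theta')&=\sup_{v\in\operatorname{span}V,\ \norm v\le1}\frac4{\mu_W}
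\Big[m\big(\norm{A_v}_F^2+2\norm F^2\norm{B_v}_F^2\big)+2\sigma_{\tilde u}^2\norm{B_v}_F^2\Big],\\
m&=\norm{\Sigma_F}+\sigma_{\tilde u}^2\Big(\sum_{t\ge0}\norm{(A+BF)^tB}\Big)^2,
\qquad \Sigma_F=\sum_{t\ge0}(A+BF)^t\Sigma_W\big((A+BF)^t\big)^\top .
\end{align*}

The only estimate on linear systems that we need is Young's convolution inequality:
\begin{equation}\label{eq:young}
Y_{t+1}=MY_t+Bu_t,\quad Y_0=0
\qquad\Longrightarrow\qquad
\av Y\le\Big(\sum_{j\ge0}\norm{M^jB}\Big)\av u .
\end{equation}
Indeed, $Y$ is the sum over $j$ of $M^jB$ times a delayed copy of $u$, and a delay does not increase $\av\cdot$.

We begin by comparing the loss \eqref{eq:loss} with a norm of the gain error. Define
\[
|\Delta|_\Sigma=\norm{\Psi_0^{1/2}\Delta\Sigma^{1/2}}_F,\qquad
h=\sup_{\theta'\in\calB}\sum_{t\ge0}\norm{A_{cl}^tB},\qquad
c=\frac h{\sqrt{\mu_W\mu_R}} .
\]
The norm $|\Delta|_\Sigma$ is monotone in $\Sigma$. By stability, all the series above converge uniformly on the compact set $\calB$. They are therefore continuous in $\theta'$, and $h$ and $\bar L$ are finite.

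\begin{lemma}\label{lem:gain}
Let $T\ge2$ and $\theta'\in\calB$. For any gain $\hat K$, stabilizing or not, the error $\Delta=\hat K-K(\theta')$ and the loss $\ell=\ell(\hat K,\theta')$ satisfy
\[
\textup{(a)}\quad |\Delta|_{\Sigma_W}^2\le2\ell,
\qquad\qquad
\textup{(b)}\quad |\Delta|_{\Sigma_T(\theta')}\le\big(1+c|\Delta|_{\Sigma_W}\big)\sqrt\ell .
\]
\end{lemma}

\begin{proof}
For $t\ge1$ we have $\E X_tX_t^\top\succeq\Sigma_W$. Hence $\ell\ge\frac{T-1}T|\Delta|_{\Sigma_W}^2$, which gives (a).

For (b), drive $X$ and $X^\star$ with the same noise. Then $Y=X-X^\star$ obeys $Y_{t+1}=A_{cl}Y_t+B\Delta X_t$. By \eqref{eq:young} and $\Psi\succeq\mu_RI$, we have $\av Y\le h\av{\Delta X}\le h\sqrt{\ell/\mu_R}$. Therefore
\[
|\Delta|_{\Sigma_T}=\av{\Psi_0^{1/2}\Delta(X-Y)}
\le\sqrt\ell+\norm{\Psi_0^{1/2}\Delta}\,\av Y
\le\sqrt\ell+\frac{|\Delta|_{\Sigma_W}}{\sqrt{\mu_W}}\,h\sqrt{\frac\ell{\mu_R}} .\qedhere
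\]
\end{proof}

The same splitting of the state bounds the information in the data. The inputs are parameter-free functions of the seed and the states. So, with respect to the law of the seed times Lebesgue measure on the noninitial states, $\calZ$ has the density
\[
p_{\theta'}(z)=\prod_{n=1}^N\prod_{t=0}^{T-2}\varphi\big(x_{t+1,n}-A(\theta')x_{t,n}-B(\theta')u_{t,n}\big),
\]
where $\varphi$ is the $\mathcal N(0,\Sigma_W)$ density. It is positive and $C^1$ in $\theta'$.

\begin{lemma}\label{lem:fisher}
Under every $\theta'\in\calB$, the score $V^\top\nabla_{\theta'}\log p_{\theta'}(\calZ)$ has mean zero and covariance at most $NT\bar L\,I$.
\end{lemma}

\begin{proof}
Write the offline state as $X=X^0+Y$, where $X^0$ and $Y$ are the responses of the loop $A+BF$ to $W$ and to $B\tilde U$. The covariance of $X^0_{t,n}$ is at most $\Sigma_F$, and \eqref{eq:young} bounds $Y$. Thus
$\av{CX}^2\le2\av{CX^0}^2+2\av{CY}^2\le2m\norm C_F^2$ for any matrix $C$. For a unit vector $v\in\operatorname{span}V$ it follows that
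\begin{align*}
\av{A_vX+B_vU}^2&\le2\av{A_vX}^2+4\av{B_vFX}^2+4\av{B_v\tilde U}^2\\
&\le4m\big(\norm{A_v}_F^2+2\norm F^2\norm{B_v}_F^2\big)+4\sigma_{\tilde u}^2\norm{B_v}_F^2\le\mu_W\bar L .
\end{align*}
The derivative of $\log p_{\theta'}(\calZ)$ in the direction $v$ is
$\sum_n\sum_{t\le T-2}W_{t,n}^\top\Sigma_W^{-1}(A_vX_{t,n}+B_vU_{t,n})$.
This is a sum of square-integrable martingale differences. Its mean is zero, and its variance is at most $NT\av{A_vX+B_vU}^2/\mu_W\le NT\bar L$.
\end{proof}

Now fix a learner. Draw $\xi\sim\lambda$ and put $\Theta=\theta+V\xi\in\calB$. Given $\Theta$, generate \emph{two} independent data sets $\calZ$ and $\calZ'$, and let
\[
\Delta=\hat K(\calZ)-K(\Theta),\qquad \Delta'=\hat K(\calZ')-K(\Theta).
\]
The second data set is used only in the analysis. The next lemma is the weighted Van Trees inequality for this doubled experiment, with its usual proof.

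\begin{lemma}\label{lem:vt}
If $NT\bar L\ge\norm{J(\lambda)}$, then every measurable weight $w=w(\calZ,\calZ')\in[0,1]$ satisfies
\[
G\,(\E w)^2\le3NT\bar L\;\E\big[w^2|\Delta|_\Gamma^2\big].
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite. Let $q=\lambda(\xi)p_{\theta+V\xi}(z)p_{\theta+V\xi}(z')$ be the joint density, and let $S=\nabla_\xi\log q$. This is the score of the prior plus two data scores which, given $\xi$, are independent and centered. Lemma~\ref{lem:fisher} therefore gives
$\E SS^\top\preceq J(\lambda)+2NT\bar L\,I\preceq3NT\bar L\,I$.

The vector $e=(\Gamma\otimes\Psi_0)^{1/2}\VEC\Delta$ has norm $|\Delta|_\Gamma$, and its Jacobian in $\xi$ is $-D(\Theta)$. For fixed $(z,z')$, the function $q$ is $C^1$ and compactly supported in $\xi$. Integration by parts gives $\int e\,\nabla_\xi q^\top d\xi=\int D\,q\,d\xi$. Multiply by $w$, which does not depend on $\xi$, and integrate over $(z,z')$:
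\[
H:=\E[wD(\Theta)]=\E[w\,eS^\top].
\]
Here Fubini's theorem applies because $we$ and $S$ are square integrable and $D$ is bounded, and $\nabla_\xi q=qS$ because $\nabla_\xi q$ vanishes wherever $q$ does. By Cauchy--Schwarz,
\[
\norm H_F^2=\E[w\,e^\top HS]\le\big(\E[w^2|\Delta|_\Gamma^2]\big)^{1/2}(3NT\bar L)^{1/2}\norm H_F .
\]
On the other hand, if $(w_i,\Theta_i)$, $i=1,2$, are independent copies of $(w,\Theta)$, then \eqref{eq:G} gives
$\norm H_F^2=\E[w_1w_2\langle D(\Theta_1),D(\Theta_2)\rangle]\ge G(\E w)^2$.
\end{proof}

Lemma~\ref{lem:gain}(b) suggests the weight $1/(1+c|\Delta|_{\Sigma_W})$. This is not allowed, because $\Delta$ involves the unknown $K(\Theta)$. However, $K(\Theta)$ cancels in $\Delta-\Delta'$, and this difference serves equally well.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, let $T\ge2$, and suppose $NT\bar L\ge\norm{J(\lambda)}$. Then
\begin{equation}\label{eq:main}
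\MEC\ge\frac G{8NT\bar L}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[1)] $\Gamma\preceq\Sigma_W$;
\item[2)] $\Gamma\preceq\Sigma_T(\theta')$ for all $\theta'\in\calB$, and $NT\bar L\ge9h^2G/(\mu_W\mu_R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that some learner has $r:=\sup_{\theta'\in\calB}\EC_T^\pi(\theta')<G/(8NT\bar L)$. In case 1, Lemma~\ref{lem:vt} with $w=1$ and Lemma~\ref{lem:gain}(a) give $G\le6NT\bar Lr$, a contradiction.

In case 2, the burn-in requirement gives $c^2r\le1/72$. By Lemma~\ref{lem:gain}(a),
\begin{equation}\label{eq:small}
\E\big[c^2|\Delta|_{\Sigma_W}^2\,\big|\,\Theta\big]=\E\big[c^2|\Delta'|_{\Sigma_W}^2\,\big|\,\Theta\big]\le2c^2r\le(1/6)^2 .
\end{equation}
Choose
\begin{equation}\label{eq:weight}
w=\frac1{1+c\,|\hat K(\calZ)-\hat K(\calZ')|_{\Sigma_W}}=\frac1{1+c\,|\Delta-\Delta'|_{\Sigma_W}} .
\end{equation}
Jensen's inequality and \eqref{eq:small} give $\E w\ge(1+\frac16+\frac16)^{-1}=\frac34$. The triangle inequality gives $w\,(1+c|\Delta|_{\Sigma_W})\le1+c|\Delta'|_{\Sigma_W}$, a form of Peetre's inequality. So by Lemma~\ref{lem:gain}(b),
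\[
w^2|\Delta|_\Gamma^2\le\big(1+c|\Delta'|_{\Sigma_W}\big)^2\;\ell(\hat K(\calZ),\Theta).
\]
Given $\Theta$, the two factors on the right are independent. Their conditional means are at most $(7/6)^2$, by \eqref{eq:small}, and $r$. Lemma~\ref{lem:vt} now yields
\[
G\le3\Big(\frac43\Big)^2\Big(\frac76\Big)^2NT\bar Lr=\frac{196}{27}NT\bar Lr\le8NT\bar Lr,
\]
again a contradiction.
\end{proof}

Case 1 with $\Gamma=\Sigma_W$ is the first case of Theorem 2.2 of \citet{lee2023}. Their second case is phrased in terms of $\Sigma_X$ and the constant
\[
\alpha=\inf_{\theta'\in\calB}\min\left\{\frac{\norm{A_{cl}}}{\norm B},\
\frac{\lambda_{\min}(\Sigma_X)}{24\norm{A_{cl}}\norm B\,\calJ\,\norm{\Sigma_X}}\right\},
\qquad \calJ=\sum_{t\ge0}\norm{A_{cl}^t}^2 .
\]
Recovering it is only a matter of comparing constants.

\begin{corollary}\label{cor:original}
The bound \eqref{eq:main} holds if $\Gamma\preceq\frac12\Sigma_X(\theta')$ on $\calB$,
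$NT\bar L\ge\max\{\norm{J(\lambda)},\,G/(\mu_W\mu_R\alpha^2)\}$, and
\begin{equation}\label{eq:horizon}
T\ge\sup_{\theta'\in\calB}\frac{2\norm{\Sigma_X(\theta')}}{\mu_W}.
\end{equation}
\end{corollary}

\begin{proof}
Fix $\theta'\in\calB$. By \eqref{eq:horizon}, $\Sigma_W\preceq\Sigma_X\preceq\frac T2\Sigma_W$. Hence $T\ge2$ and
\[
\Sigma_X-\Sigma_T=\frac1T\sum_{t<T}A_{cl}^t\Sigma_X(A_{cl}^t)^\top
\preceq\frac12\sum_{t\ge0}A_{cl}^t\Sigma_W(A_{cl}^t)^\top=\frac12\Sigma_X ,
\]
so $\Gamma\preceq\Sigma_T$. It remains to check that $3h\le1/\alpha$. Points with $B=0$ contribute nothing to $h$. At any other point, $x=\alpha\norm B$ satisfies $x\le\norm{A_{cl}}$ and $x\norm{A_{cl}}\calJ\le\frac1{24}$. Since $\calJ\ge1$, we get $x^2\le\frac1{24}$, so $x\le\frac14$. Splitting into even and odd powers gives
$\sum_t\norm{A_{cl}^t}\le\sum_j\big(\norm{A_{cl}^j}^2+\norm{A_{cl}^j}\norm{A_{cl}^{j+1}}\big)\le2\calJ$. Therefore
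\[
\alpha\sum_{t\ge0}\norm{A_{cl}^tB}\le x\big(1+2\norm{A_{cl}}\calJ\big)\le\frac14+\frac1{12}=\frac13 .\qedhere
\]
\end{proof}

The asymptotic form follows by shrinking the neighborhood.

\begin{corollary}\label{cor:asymptotic}
Let $T\ge2$, $L(\theta)>0$ and $\beta\in(0,1/2)$. Let $\Gamma=\Sigma_W$ or $0\prec\Gamma\preceq\Sigma_T(\theta)$. The latter includes $\Gamma=\frac12\Sigma_X(\theta)$ when $T\ge2\norm{\Sigma_X(\theta)}/\mu_W$. Then every sequence of learners $\pi_N$ satisfies
\[
\liminf_{N\to\infty}\ \sup_{\theta'\in\calB(\theta,N^{-\beta})}N\,\EC_T^{\pi_N}(\theta')
\ge\frac{\norm{(\Gamma\otimes\Psi(\theta))^{1/2}\,\mathsf D\VEC K(\theta)\,V}_F^2}{8TL(\theta)} .
\]
\end{corollary}

\begin{proof}
Rescale a fixed prior on the unit ball to radius $\e=N^{-\beta}$, so that $\norm{J(\lambda)}=O(N^{2\beta})=o(N)$. Fix $\eta\in(0,1)$, and use $\eta\Gamma$ and $\Psi_0=\eta\Psi(\theta)$ in \eqref{eq:G}. By continuity, $\bar L\to L(\theta)$, $h$ stays bounded, and $G$ tends to $\eta^2$ times the numerator above. The hypotheses of Theorem~\ref{thm:main} thus hold for all large $N$. Apply the theorem and let $\eta\to1$.
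\end{proof}

\section{Consequences for the Hypotheses}\label{s:consequences}

In place of \eqref{eq:horizon}, the second case of the original theorem assumes
\begin{equation}\label{eq:printed}
\e\le\min\Big\{\frac\alpha{2c_1},c_2\Big\}
\qquad\text{and}\qquad
T\ge\sup_{\theta'\in\calB}\frac{16\norm{\Sigma_X(\theta')}^2}{\lambda_{\min}(\Sigma_X(\theta'))}.
\end{equation}
Here $c_1,c_2>0$ are Riccati perturbation constants determined by the nominal system and cost matrices. Its other hypotheses are those of Corollary~\ref{cor:original}.

\subsection{Size of the Neighborhood}

Corollary~\ref{cor:original} shows that the condition on $\e$ can be deleted. In fact, a proof for general parametrizations cannot gain anything from it. Changing the parameter from $\theta$ to $\gamma\theta$ multiplies $\e$ by $\gamma$, and multiplies $G$, $\bar L$ and $J(\lambda)$ by $\gamma^{-2}$. It leaves $\alpha,c_1,c_2$, the other hypotheses and the conclusion unchanged. So the condition can always be met by rescaling, and $K$ may still vary widely over $\calB$. This is why the weight \eqref{eq:weight} is centered at $\hat K(\calZ')$ and not at the nominal gain $K(\theta)$.

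\subsection{Length of the Horizon}

The horizon condition in \eqref{eq:printed} gives $T\ge16\norm{\Sigma_X}$, so it implies \eqref{eq:horizon} whenever $\mu_W\ge1/8$. For such noise, including $\Sigma_W=I$, Corollary~\ref{cor:original} contains the second case exactly as printed. For general noise the printed statement cannot be proved.

\begin{proposition}\label{prop:horizon}
Case 1 of Theorem~\ref{thm:main} is false for $T=1$. For every $T\ge2$, Corollary~\ref{cor:original} becomes false if \eqref{eq:horizon} is replaced by \eqref{eq:printed}. It also becomes false if the constant $2$ in \eqref{eq:horizon} is replaced by $1/128$.
\end{proposition}

The proof is a scalar example, given in Appendix~\ref{app}. The discrepancy comes from Lemma A.2 of \citet{lee2023}, where the bound $\norm{\Sigma_X-\Sigma_T}\le\norm{\Sigma_X}^2/T$ omits a factor $1/\mu_W$. The horizon condition is used there only to conclude that $\norm{\Sigma_X-\Sigma_T}\le\lambda_{\min}(\Sigma_X)/4$. That conclusion implies $\frac12\Sigma_X\preceq\Sigma_T$. Hence Theorem~\ref{thm:main} covers every instance, at any noise level, for which this step of the original proof is valid.

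\section{Conclusion}

We gave a proof of the offline LQR lower bound that needs no perturbation bounds. The gain error is controlled by the square root of the excess cost, up to a factor that grows linearly with the error. A second run of the learner makes that factor independent of the cost, after which Van Trees' inequality applies directly. The argument uses the control problem only through Lemmas~\ref{lem:gain} and~\ref{lem:fisher}. It would be interesting to know whether it can also remove the uniform $\mathcal H_\infty$ assumption in the partially observed setting.

\appendix
\section{Proofs from Section~\ref{s:consequences}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
Consider $X_{t+1}=aX_t+bU_t+W_t$, where $a\in(0,1)$ is known and $1-a^2=1/(128T)$. The parameter is $b$, with nominal value $0$. Take
\[
Q=R=V=\Psi_0=1,\qquad F=0,\qquad \Sigma_W=\sigma_{\tilde u}^2=s:=2^{-12},\qquad \tilde U_{t,n}\equiv\sqrt s .
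\]
Then $\bar L=8$ and $\kappa:=K'(0)=-a/(1-a^2)\ne0$. Below, $o(1)$ refers to $\e\to0$ and is uniform in $N$.

If $T=1$, every learner has zero excess cost because $X_0=0$. With $\Gamma=s$, however, $G=(1+o(1))s\kappa^2$ is positive for small $\e$, and the burn-in requirement holds for large $N$. So case 1 fails.

Now let $T\ge2$. Since $A_{cl}=a/(1+b^2P)$, we have $\sup_\calB\Sigma_X=\Sigma_X(0)=128Ts=T/32$. Hence the horizon condition in \eqref{eq:printed} holds, and so does \eqref{eq:horizon} with $1/128$ in place of $2$. The constant $\alpha$ is positive and does not decrease as $\e$ shrinks, so the condition on $\e$ in \eqref{eq:printed} holds for small $\e$. For each such $\e$, the burn-in requirements hold for large $N$. With $\Gamma=\frac12\min_\calB\Sigma_X=(1+o(1))64Ts$, the claimed lower bound is
\[
\frac G{8NT\bar L}=(1+o(1))\frac{s\kappa^2}N .
\]

The $N(T-1)$ observations $(X_{t+1,n}-aX_{t,n})/\sqrt s$ are independent $\mathcal N(b,1)$ variables. Let $\hat b$ be their mean, projected onto $[-\e,\e]$, and let $\hat K=K(\hat b)$. Uniformly over $|b|\le\e$,
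\[
\E_b\big(\hat K-K(b)\big)^2\le(1+o(1))\frac{\kappa^2}{N(T-1)} .
\]
For small $\e$ we always have $|a+b\hat K|\le1$. Given $\hat K$, the evaluation rollout then satisfies $\E X_t^2\le ts$, and so $\av X^2\le s(T-1)/2$. As $\Psi=1+o(1)$, \eqref{eq:loss} gives
\[
\sup_{|b|\le\e}\EC_T^\pi(b)\le(1+o(1))\frac{s\kappa^2}{2N}.
\]
For small $\e$ and large $N$, this is below the claimed lower bound.
\end{proof}

\end{document}
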